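\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}

\title{Pricing from Samples with One Chernoff Bound per Side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the question of how many samples a seller needs in order to post a near-optimal price. Huang, Mansour, and Roughgarden showed that, for valuations with a monotone hazard rate (MHR), the price that does best on $O(\eps^{-3/2}\log\eps^{-1})$ samples earns a $1-\eps$ fraction of the optimal expected revenue, and that every strategy needs $\Omega(\eps^{-3/2})$ samples.

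We give a short proof of their upper bound. It consists of a tangent line, two estimates for a three-valued random variable, and the maximal inequality for nonnegative martingales. No sale probability is ever estimated, and no high sample is discarded. The proof also gives the recent logarithm-free form of the theorem, with an explicit constant: $100\,\eps^{-3/2}$ samples suffice. We include a brief proof of the lower bound and the extension to strongly regular distributions.
\end{abstract}

\section{Introduction}

We consider a seller who posts one price to one buyer. The buyer's valuation $v$ comes from a distribution $D$, so a price $p$ earns $R(p)=p\cdot\Pr[v\ge p]$ in expectation. A seller who knew $D$ would post a \emph{monopoly price}, meaning a maximizer of $R$, and earn $R^*=\max_p R(p)$. Our seller sees only $m$ independent samples from $D$. The obvious strategy is the \emph{empirical reserve}, the price that would have earned the most from those samples.

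The main theorem of \citet{HMR} is that $O(\eps^{-3/2}\log\eps^{-1})$ samples make this strategy $(1-\eps)$-approximate for every MHR distribution, and that the exponent $3/2$ is optimal. Estimating $R(p)$ to the same accuracy takes order $\eps^{-2}$ samples, so a proof has to exploit cancellation between the errors at different prices. The purpose of this paper is to capture that cancellation in a direct calculation.

\subsection{Our Results}

We prove that, for every MHR distribution, the empirical reserve loses more than an $\eps$ fraction of $R^*$ with probability at most $2\exp(-m\eps^{3/2}/40)$ (Theorem~\ref{thm:mhr}). This implies the upper bound of \cite[Theorem~3.1]{HMR} without its logarithmic factor.\footnote{Statement numbers for \cite{HMR} refer to the arXiv version.} That factor was already removed by \citet[Theorem~39]{JTWZ}; our contribution is the proof. Table~\ref{tab:compare} compares the approaches.

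\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|p{8.6cm}|}
\hline
& Samples & Probabilistic Steps \\
\hline
\cite{HMR} & $O(\eps^{-3/2}\log\eps^{-1})$ & Find near-optimal samples, estimate their quantiles, estimate the gaps, take a union bound over pairs \\
\cite{JTWZ} & $O(\eps^{-3/2})$ & A uniform convergence inequality and a local stability argument \\
Theorem~\ref{thm:mhr} & $100\,\eps^{-3/2}$ & One Chernoff bound on each side of the monopoly price \\
\hline
\end{tabular}
\caption{Proofs of a $(1-\eps)$-approximation for MHR distributions.}
\label{tab:compare}
\end{table}

To cover the whole result, we also prove the matching lower bound (Theorem~\ref{thm:lower}) and the extension to $\alpha$-strongly regular distributions (Theorem~\ref{thm:strong}). The extension excludes the highest samples as candidate prices, and we show that the unrestricted empirical reserve cannot achieve it when $\alpha<2/5$.

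\subsection{A Few Technical Highlights}

First, we compare each price directly with the monopoly price, which we scale to $1$. On a single sample, the difference between the two revenues takes only three values. Its exponential moment can therefore be written down, and it gives a Chernoff bound on the chance that a fixed bad price does as well as $1$ on the data. The cancellation discovered in \cite{HMR} takes place inside this formula.

Second, after the differences are suitably normalized, \emph{the Chernoff bound for one price holds for all bad prices on the same side of $1$ at once, with no loss} (Lemma~\ref{lem:free}). This includes arbitrarily high prices, so the far tail needs no separate treatment. In contrast, the proof written out in \cite{HMR} is for a guarded rule that never posts one of the top $m/e$ samples.

Third, the MHR condition is used only through one tangent line (Lemma~\ref{lem:tangent}). It replaces both structural inputs of \cite{HMR}: the bound on the monopoly sale probability, and the quadratic decay of revenue, which is obtained there by integrating virtual values.

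\subsection{Further Related Work}

The martingale in Lemma~\ref{lem:free} is adapted from the proof by \citet{Reeve} of the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality. In our notation, his martingale is the case $w\equiv1$, and he too uses it to turn pointwise Chernoff bounds into a uniform one. What we add is the weight $w$ and a normalization, which together build the comparison with the monopoly price into the martingale. Comparing an MHR distribution with an exponential one, as Lemma~\ref{lem:tangent} does, is a classical device \cite{BP}. The consequence that the monopoly price sells with probability at least $1/e$ is due to \citet{HMS}.

The closest work on pricing is \cite{JTWZ}, which determines the sample complexity of four families of distributions up to constant factors. As its authors outline it, their analysis derives a multiplicative DKW inequality from Doob's inequality and uses a local stability argument for the MHR family. We also use a maximal inequality, but we apply it to the failure event itself, with no intermediate uniform convergence statement.

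Earlier, \citet{DRY} proved an $\tilde O(\eps^{-2})$ bound for MHR distributions. \citet{CR} introduced strong regularity and studied several bidders, a setting later settled up to logarithms by \citet{GHZ}. \citet[Theorem~B.10]{DLS} give a $\tilde\Theta(\eps^{-3/2})$ bound under a curvature assumption on the revenue.

\section{Preliminaries}

Let $D$ be a distribution with density $f$, supported on an interval in $[0,\infty)$. Write $q(p)=\Pr[v\ge p]$ for the sale probability and $h=f/q$ for the hazard rate, which is $0$ below the support. The distribution is \emph{MHR} if $h$ is nondecreasing. In that case $\ln q(p)=-\int_0^p h$ is concave on $\{p\ge0: q(p)>0\}$. For $0<\alpha<1$, it is \emph{$\alpha$-strongly regular} if $\phi(p)=p-1/h(p)$ satisfies $\phi'\ge\alpha$ on the support. Under either condition $R(p)\to0$ as $p\to\infty$, so a monopoly price exists.

The samples are $v_1,\dots,v_m$, the $i$th largest is $v_{(i)}$, and $N(p)$ is the number of samples that are at least $p$. A strategy is \emph{$(1-\eps)$-approximate} if the price $p$ that it posts satisfies $\E[R(p)]\ge(1-\eps)R^*$.

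The only outside result in the main proof is the maximal inequality of \citet{Ville}: if $(M_p)$ is a nonnegative martingale indexed by an interval, with left-continuous paths, then
\[
\Pr\big[\sup\nolimits_p M_p\ge1\big]\le\E[M_p].
\]
(Left-continuity reduces the supremum to a countable one, so this follows from the version for finitely many indices.)

\section{Asymptotic Upper Bounds}
\label{sec:upper}

\begin{definition}
The \emph{empirical reserve} $\hat p$ is a sample $v_{(i)}$ that maximizes $i\cdot v_{(i)}$, with ties broken arbitrarily. The \emph{$c$-guarded} empirical reserve maximizes over $i\ge cm$ only.
\end{definition}

Throughout this section we scale values so that $1$ is a monopoly price, and we write
\[
q^*=q(1)=R^*, \qquad r(p)=\frac{p\,q(p)}{q^*}\le1.
\]
Call a sample $p$ a \emph{contender} if $pN(p)\ge N(1)$. The empirical reserve maximizes $pN(p)$, so it is always a contender.

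\subsection{MHR Upper Bound}

\begin{theorem}
\label{thm:mhr}
For every MHR distribution, every $m\ge1$, and every $\eps\in(0,1)$,
\[
\Pr\big[R(\hat p)<(1-\eps)R^*\big]\le2\exp\big(-m\eps^{3/2}/40\big).
\]
Moreover, the empirical reserve is $(1-\eps)$-approximate whenever $m\ge100\,\eps^{-3/2}$.
\end{theorem}

We use two lemmas. The first contains all that we need to know about MHR distributions.

\begin{lemma}
\label{lem:tangent}
If $D$ is MHR, then $q(p)\le q^*e^{1-p}$ for all $p\ge0$. Hence $q^*\ge1/e$ and $r(p)\le pe^{1-p}$.
\end{lemma}

\begin{proof}
The function $g=\ln(q/q^*)$ is concave, $g(1)=0$, and $g(x)\le-\ln x$ because $r(x)\le1$. So if $q(p)>0$ and $0<s<1$, then $s\,g(p)\le g(1+s(p-1))\le-\ln(1+s(p-1))$. Dividing by $s$ and letting $s\to0$ gives $g(p)\le1-p$. The bound on $q^*$ is the case $p=0$.
\end{proof}

The second lemma holds for any distribution. For a positive price $p\ne1$, define a set $A_p$ and a function $Y_p$ of one sample by
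\begin{align*}
A_p&=[p,\infty), & Y_p&=p\,\one_{A_p}-\one_{[1,\infty)} && \text{if } p>1,\\
A_p&=[p,1), & Y_p&=\tfrac{p}{1-p}\,\one_{A_p}-\one_{[1,\infty)} && \text{if } p<1.
\end{align*}
Thus $Y_p(v)$ is the revenue from $v$ at price $p$ minus the revenue at price $1$, divided by $1-p$ in the second case. The point of the division is that the subtracted term no longer depends on $p$. Every contender $p\neq1$ satisfies $\sum_iY_p(v_i)\ge0$.

\begin{lemma}
\label{lem:free}
Let $t>0$, and let $B$ be a set of prices contained in $(0,1)$ or in $(1,\infty)$. If $\E[e^{tY_p}]\le\mu$ for every $p\in B$, then $B$ contains a contender with probability at most $\mu^m$.
\end{lemma}

\begin{proof}
Let $p$ range over the prices on the same side of $1$ as $B$ that have $D(A_p)>0$. Almost surely these include all samples on that side. The function $w=\exp(-t\one_{[1,\infty)})$ is constant on $A_p$, so $e^{tY_p}-w$ is a nonnegative multiple of $\one_{A_p}$. For $p\in B$ its mean is at most $\mu-\E[w]$, and therefore
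\[
e^{tY_p}\le G_p, \qquad\text{where}\quad G_p=w+\big(\mu-\E[w]\big)\frac{\one_{A_p}}{D(A_p)}.
\]
Reveal whether $v\ge1$, which determines $w(v)$, and then raise $p$ while watching whether $v\in A_p$. The sets $A_p$ shrink, and if $v$ is in $A_p$ then it is in a later set $A_{p'}$ with conditional probability $D(A_{p'})/D(A_p)$. So $G_p(v)$ is a martingale with mean $\mu$. By independence, $M_p=\prod_iG_p(v_i)$ is a martingale with mean $\mu^m$, and it is nonnegative and left-continuous. A contender $p\in B$ has $M_p\ge\exp(t\sum_iY_p(v_i))\ge1$, so Ville's inequality gives the claim.
\end{proof}

It remains to bound one exponential moment on each side.

\begin{proof}[Proof of Theorem~\ref{thm:mhr}]
Call a price $p$ \emph{bad} if $0<r(p)<1-\eps$; almost surely no sample has $r(p)=0$. Fix a bad price $p$ and write $r=r(p)$.

\medskip\noindent\emph{High prices.} Let $p>1$. For every $t>0$, Bernoulli's inequality gives $1-e^{-tp}\le p(1-e^{-t})$, so
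\begin{equation}
\label{eq:high}
\E[e^{tY_p}]=1-q^*(1-e^{-t})+q(p)\,e^{t(p-1)}(1-e^{-tp})\le1-q^*(1-e^{-t})\big(1-re^{t(p-1)}\big).
\end{equation}
Put $\ell=\ln(1/r)>\eps$. By Lemma~\ref{lem:tangent} and $\ln p\le2(\sqrt p-1)$, we have $\ell\ge p-1-\ln p\ge(\sqrt p-1)^2$. Hence $p-1\le\ell+2\sqrt\ell\le3\ell/\sqrt\eps$. Choose $t=\sqrt\eps/6$. Then $re^{t(p-1)}\le\sqrt r\le1-\eps/2$ and $1-e^{-t}\ge t/(1+t)\ge\sqrt\eps/7$, so \eqref{eq:high} is at most $1-q^*\eps^{3/2}/14$.

\medskip\noindent\emph{Low prices.} Let $p<1$. We have
\[
\E[Y_p]=-q^*\,\frac{1-r}{1-p}\le0, \qquad
\E[Y_p^2]=\frac{p}{1-p}\big(\E[Y_p]+q^*\big)+q^*\le\frac{q^*}{1-p}.
\]
Choose $t=\eps/2$. Since $p\le r<1-\eps$, we have $tY_p\le1/2$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives
\begin{equation}
\label{eq:low}
\E[e^{tY_p}]\le1-q^*t\cdot\frac{1-r-t}{1-p}\le1-\frac{q^*\eps}{4}\cdot\frac{1-r}{1-p}.
\end{equation}
By Lemma~\ref{lem:tangent}, $1-r\ge1-pe^{1-p}=\int_p^1(1-x)e^{1-x}\,dx\ge(1-p)^2/2$. So $\frac{1-r}{1-p}\ge\sqrt{(1-r)/2}\ge\sqrt{\eps/2}$, and \eqref{eq:low} is at most $1-q^*\eps^{3/2}/6$.

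\medskip
Since $q^*\ge1/e$, Lemma~\ref{lem:free} applies to the bad prices on each side with $\mu=1-\eps^{3/2}/40$. As $\hat p$ is a contender, the probability bound follows. Integrating it, and using $2\,\Gamma(5/3)<1.81<(5/2)^{2/3}$,
\[
\E[1-r(\hat p)]\le\int_0^\infty2e^{-mx^{3/2}/40}\,dx=2\,\Gamma(\tfrac53)\Big(\frac{40}{m}\Big)^{2/3}\le\Big(\frac{100}{m}\Big)^{2/3}.\qedhere
\]
\end{proof}

We remark that the theorem as stated in \cite{HMR}, with its logarithm, does not even need Lemma~\ref{lem:free}. Given that $v_1$ equals a bad price $p$, Markov's inequality shows that it is a contender with probability at most $e^{tY_p(p)}\mu^{m-1}$. The first factor is at most $\sqrt e$ for $p<1$. For $p>1$ it is $e^{t(p-1)}$, whose integral against $D$ over $(1,\infty)$ is at most $1/(1-t)\le6/5$ by Lemma~\ref{lem:tangent}. So a bad contender exists with probability at most $3m\mu^{m-1}$, which is below $\eps$ for a suitable $m=O(\eps^{-3/2}\log\eps^{-1})$. The expected relative loss is then at most $2\eps$.

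\subsection{\texorpdfstring{$\alpha$}{Alpha}-Strongly Regular Upper Bound}

Lemma~\ref{lem:free} and inequalities \eqref{eq:high} and \eqref{eq:low} do not use the MHR condition. With a different tangent line they give the following theorem, which we prove in Appendix~\ref{app:strong}.

\begin{theorem}
\label{thm:strong}
Fix $\alpha\in(0,1)$ and let $c=\frac12\alpha^{1/(1-\alpha)}$. With $O_\alpha(\eps^{-3/2})$ samples, the $c$-guarded empirical reserve is $(1-\eps)$-approximate for every $\alpha$-strongly regular distribution.
\end{theorem}

The corresponding statement \cite[Theorem~3.3]{HMR} does not mention a guard, although its proof uses one. The guard cannot be dropped in general. Let $k=1/(1-\alpha)$ and $q(p)=p^{-k}$ for $p\ge1$, so that $\phi(p)=\alpha p$ and $r(p)=p^{1-k}$ on the support. With probability $\Omega_\alpha(m^{1-k})$ some sample exceeds $2m$. In that case $m\hat p\ge\hat pN(\hat p)>2m$, and so $r(\hat p)<2^{1-k}$. The unguarded rule therefore needs $\Omega_\alpha(\eps^{-(1-\alpha)/\alpha})$ samples, and $(1-\alpha)/\alpha>3/2$ when $\alpha<2/5$.

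\section{Asymptotic Lower Bound}

Following \cite[Theorem~4.12]{HMR}, we perturb a distribution by about $\sqrt\eps$ on an interval of length about $\sqrt\eps$. We perturb the hazard rate, which makes both the MHR condition and the slope of the revenue immediate. The rest is Le Cam's two-point method (see \cite[Chapter~2]{Tsybakov}).

\begin{theorem}
\label{thm:lower}
Let $0<\eps\le1/32$. For every randomized strategy that uses $m$ samples, there is an MHR distribution on which its price $p$ satisfies
\[
\Pr\big[R(p)<(1-\eps)R^*\big]\ge\tfrac14\exp\big(-200\,m\eps^{3/2}\big).
\]
Consequently, being $(1-\eps)$-approximate for every MHR distribution requires $\Omega(\eps^{-3/2})$ samples.
\end{theorem}

\begin{proof}
Let $\eta=\sqrt{2\eps}\le1/4$. Let $D_1$ and $D_2$ have support $[1,\infty)$ and hazard rates $h_1=h_2=1+\eta$ there, except that $h_2=1-3\eta$ on $[1,1+2\eta)$. Both are MHR. The slope of $\ln R_j(p)$ is $1/p-h_j(p)$. It is at most $-\eta$ on $(1,\infty)$ for $j=1$, and at least $\eta$ on $(0,1+2\eta)$ for $j=2$. Since $e^{-\eta^2}<1-\eps$, every price $p\ge1+\eta$ fails on $D_1$ and every other price fails on $D_2$.

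Let $P_j$ be the joint density of $m$ samples from $D_j$, and let $\rho=\int\sqrt{f_1f_2}$. The two failure probabilities sum to at least
\[
\int\min(P_1,P_2)\ge\frac12\Big(\int\sqrt{P_1P_2}\Big)^2=\frac12\rho^{2m},
\]
by Cauchy--Schwarz and $\int\max(P_1,P_2)\le2$. The function $\frac12(h_1+h_2)\sqrt{q_1q_2}$ is the derivative of $-\sqrt{q_1q_2}$, so it integrates to $1$. As $f_j=h_jq_j$,
\[
1-\rho=\frac12\int\big(\sqrt{h_1}-\sqrt{h_2}\big)^2\sqrt{q_1q_2}\le\frac12\cdot2\eta\cdot(4\eta)^2=16\eta^3\le\frac14.
\]
Hence $\rho^{2m}\ge e^{-64m\eta^3}\ge e^{-200m\eps^{3/2}}$, which proves the first claim. By Markov's inequality, a $(1-\eps)$-approximate strategy loses more than an $8\eps$ fraction with probability at most $1/8$. For $\eps\le1/256$, the first claim then forces $200\,m(8\eps)^{3/2}\ge\ln2$.
\end{proof}

\appendix

\section{Missing Proof from Section~\ref{sec:upper}}
\label{app:strong}

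\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Set $\beta=1-\alpha$, $K=2/c$, and $a=\alpha/(2K^2)$. On the support, the derivative of $q^{-\beta}$ is $\beta hq^{-\beta}$, and the logarithmic derivative of this is $h(\phi'-\alpha)\ge0$. Below the support $q^{-\beta}$ is constant. So $(q/q^*)^{-\beta}$ is convex. It is at least $p^\beta$, with equality at $p=1$, and the argument of Lemma~\ref{lem:tangent} gives
\[
\big(q(p)/q^*\big)^{-\beta}\ge1+\beta(p-1)=\alpha+\beta p.
\]
Taking $p=0$ shows $q^*\ge2c$, a bound due to \cite{CR}. For $0<p\le K$ we obtain
\[
\ell=\ln\frac1{r(p)}\ge\frac{\ln(\alpha+\beta p)}{\beta}-\ln p=\int_1^p\frac{\alpha(x-1)}{x(\alpha+\beta x)}\,dx\ge a(p-1)^2.
\]

For a bad price in $(1,K]$, take $t=\sqrt{a\eps}/2$. Then $t(p-1)\le\ell/2$, so \eqref{eq:high} is at most $1-c\eps(1-e^{-t})$. For a bad price below $1$, we have $1-r\ge1-e^{-a(1-p)^2}\ge a(1-p)^2/2$, so \eqref{eq:low} is at most $1-\frac{c\eps}{2}\sqrt{a\eps/2}$. Both bounds are $1-\Omega_\alpha(\eps^{3/2})$. By Lemma~\ref{lem:free}, a bad contender in $(0,K]$ exists with probability at most $2\exp(-\Omega_\alpha(m\eps^{3/2}))$.

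Finally, $q(K)\le q^*/K\le c/2$ and $q(1)\ge2c$. Hoeffding's inequality says that $N(p)/m$ deviates from $q(p)$ by at least $s$ in a given direction with probability at most $e^{-2ms^2}$. Hence $N(K)<cm\le N(1)$ except with probability $2e^{-mc^2/2}$. On this event every eligible sample is below $K$ and the rank $N(1)$ is eligible, so the guarded reserve is a contender in $(0,K]$. It is therefore bad with probability at most $4\exp(-\Omega_\alpha(m\eps^{3/2}))$. Integrating over $\eps$ bounds the expected relative loss by $O_\alpha(m^{-2/3})$.
\end{proof}

\end{document}
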